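# Misaligned Sequential Monte Carlo Inference Computes One Step of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lundén, Borgström, and Broman proved that, under mild conditions, sequential Monte Carlo (SMC) inference for a fixed probabilistic program is correct wherever the `resample` terms are placed. Yet *misaligned* placements, which resample a random number of times per observation, perform badly in experiments. We ask what SMC actually computes under such a placement. For mixing programs that fold over $n$ stationary ergodic observations, we make three contributions: (i) we prove that with any number $J$ of particles in the range $\log n\ll J\le e^{o(n)}$, SMC converges to an explicit, generally wrong answer, governed by an Euler–Lotka equation; (ii) we find the exact exponential number of particles at which the right answer is recovered, whereas the aligned placement of the same program needs only $J\gg n$; and (iii) we identify the wrong log evidence as one step of Newton's method towards the right one, so that rescaling the weights and rerunning converges quadratically.

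**Keywords:** Probabilistic Programming · Sequential Monte Carlo · Alignment · Large Deviations

## 1 Introduction

The calculus of Lundén, Borgström, and Broman [1] separates weighting from resampling. Its `resample` term has no effect on the measure that a program denotes, and only tells SMC where to pause. Their correctness theorem fixes the program and lets the number $J$ of particles grow. In that limit, all placements satisfying their conditions agree.

Programs, however, grow with their data. If the number of resamples per observation is random, SMC compares executions that have read different amounts of data. Small examples and experiments show that this can be harmful, and static analyses have been designed to avoid it [2,3]. To our knowledge, nobody has asked whether the output of misaligned SMC has a meaning of its own. We show that it does, and that this meaning depends on the placement.

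Section 2 illustrates the results on the phylogenetic model of [1]. Sections 3 to 5 define the programs and the algorithm. If $W$ is the weight of an execution on $n$ observations and $\tau$ is its number of resamples, the central object is
$$\psi(\lambda)=\lim_{n\to\infty}\tfrac1n\log\mathbb E\big[We^{-\lambda\tau}\big].$$
The true log evidence per observation is $\psi(0)$. Let $m=-\psi'$, and let $r$ be the root of $\psi$. Section 6 contains our two main results.

**(i)** For $\log n\ll J\le e^{o(n)}$, the estimated log evidence per observation converges to $r\,m(r)$. Every output trace is typical of the posterior tilted by $e^{-r\tau}$. Unless the program is aligned or $\psi(0)=0$, the estimate is exponentially too small, and all outputs lie in a set of exponentially small posterior probability (Theorem 1).

**(ii)** Correctness sets in at $J=e^{c^*n}$, where
$$c^*=\begin{cases}r\,m(0)-\psi(0)&\text{if }\psi(0)\le0,\\ \psi\big(\psi(0)/m(0)\big)&\text{if }\psi(0)>0.\end{cases}\tag{1}$$
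When $\psi(0)<0$, we also find the limit at every exponent below $c^*$ (Theorem 2).

Existing SMC error bounds give conditions under which the algorithm succeeds. Contribution (i) concerns a regime where it fails, and the number of particles may be far smaller than the number of resampling steps. Section 7 interprets the limit.

**(iii)** The value $r\,m(r)$ is one Newton step towards $\psi(0)$. Feeding it back as a constant weight factor squares the error, up to a constant (Corollary 1).

Lemmas marked with † are proved in the appendix.

## 2 An Example: Hidden Lineages in a Birth-Death Model

The program in [1, Fig. 1] visits the branches of a tree, with birth rate $b$ and death rate $d$. With a resample after every weight, it treats a branch from age $s_0$ to age $s_1$ as follows.

```
let rec simBranch s0 s1 =
  let s = s0 - sample_Exp(b) in
  if s < s1 then ()
  else if goesExtinct s then (weight(2); resample; simBranch s s1)
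  else (weight(0); resample)
in simBranch s0 s1; weight(exp(-d*(s0 - s1))); resample
```

We use linear weights and put the deterministic weight last, which does not change $\psi$. Let $q(s)$ be the probability that a lineage born at age $s$ dies out. Summing over the Poisson number of hidden lineages gives
$$\psi(\lambda)=-\lambda-u+ve^{-\lambda},$$
where $u$ and $v$ are the averages over branches of $(b+d)(s_0-s_1)$ and $2b\int_{s_1}^{s_0}q$. Since $q<\min(1,d/b)$, we have $v<u$, and hence $r<0$.

Take $b=0.2$ and $d=0.1$, and let the data repeat the six branches of the tree in [1]. Then $q(s)=(1-e^{-s/10})/(2-e^{-s/10})$, $u=1.5$, $v\approx0.454$, and $r\approx-0.639$. Our theorems give the following limits.

| Per branch | True value | SMC with $\log n\ll J\le e^{o(n)}$ |
|---|---|---|
| Log evidence | $v-u\approx-1.046$ | $r(1+ve^{-r})\approx-1.189$ |
| Hidden lineages | $v\approx0.454$ | $ve^{-r}\approx0.861$ |

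SMC thus reports almost twice the right number of hidden lineages. Going from $n$ to $n^{100}$ particles changes neither limit. The right answer requires about $e^{0.116n}$ particles.

A symmetry explains the form of the error. Attaching a factor $e^{-\lambda}$ to every resample changes the posterior, but it changes no resampling probability until the first particle finishes. SMC therefore behaves almost identically on a one-parameter family of different models. Theorem 1 says that it solves the member whose evidence is $e^{o(n)}$.

## 3 Programs That Fold over Data

### 3.1 Rounds and Configurations

Fix a measurable set $\mathbb X$ of values, called *states*, and $x_0\in\mathbb X$. Let `body` be a closed term of the calculus of [1] that maps a state and an observation to a state. It may use recursion, `sample`, `weight`, and `resample`. We study the programs

```
let step x y = (let x' = body x y in resample; x') in
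foldl step x0 [y1, ..., yn]
```

A *round* is the evaluation up to and including the next resample. Iteration $i$ takes $K_i\ge1$ rounds, collects weight $W_i$, and returns $X_i$. We write $\tau_j=K_1+\dots+K_j$, $\tau=\tau_n$, and $W=W_1\cdots W_n$. The evidence is $Z=\mathbb E W$, where the expectation is over unweighted executions.

**Definition 1.** A *configuration* $\xi$ is the history of an execution up to the end of a round, or the empty history $\xi_0$. It has run $|\xi|$ rounds, and its *level* $\ell(\xi)$ is its number of completed iterations. It is *finished* if $\ell(\xi)=n$. If the next round has weight $w$ and leads to $\xi'$, we put $Qf(\xi)=\mathbb E[wf(\xi')\mid\xi]$. For finished $\xi$, we take $w=1$ and $\xi'=\xi$.

### 3.2 Conditions

The constants $C>1$ and $C_a$ below are uniform in $n$, the data, and the initial state.

**Condition 1.** From any unfinished configuration, the next round has weight at most $C$. The rest of the current iteration terminates almost surely. Its weight $W'$ and number of rounds $K'$ satisfy $\mathbb EW'\ge1/C$ and $\mathbb Ee^{aK'}\le C_a<\infty$ for all $a>0$.

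**Condition 2.** Let $q_y(x,F)=\mathbb E[W_1;\,(K_1,X_1)\in F]$ for an iteration with input state $x$ and observation $y$. Then $q_y(x,\cdot)\le C\,q_y(\tilde x,\cdot)$ for all $x,\tilde x,y$.

**Condition 3.** The sequence $(y_i)$ is stationary and ergodic.

Condition 2 is a strong mixing assumption of the kind usual in particle filter theory, and is vacuous when there is no state. Zero weights and unbounded $K_i$ are allowed. The example of Section 2 satisfies Conditions 1 and 2 when branch lengths are bounded.

**Definition 2.** The program is *aligned* if, for almost every $y$, the measure $k\mapsto q_y(x_0,\{k\}\times\mathbb X)$ is concentrated on one point. Otherwise, it is *misaligned*.

All results hold for almost every data sequence, which we then regard as fixed. Limits are taken as $n\to\infty$. We write *whp* for "with probability tending to one", and $o_P(n)$ for a quantity whose ratio to $n$ tends to zero in probability.

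## 4 The Tilted Measures of a Program

Let $\Psi_{i,j}(\lambda)=\log\mathbb E\prod_{k=i+1}^jW_ke^{-\lambda K_k}$, for the fold started from $x_0$ on the data $y_{i+1},\dots,y_j$. Write $\Psi_j=\Psi_{0,j}$.

**Lemma 1.†** *The limit $\psi=\lim\Psi_n/n$ exists and is deterministic and convex. The function $m=-\psi'$ is locally Lipschitz, and $m\ge1$. It is strictly decreasing if the program is misaligned, and constant otherwise.*

Thus $\psi$ has a unique root $r$, which has the sign of $\psi(0)$. The tangent to $\psi$ at $\lambda$ has vertical and horizontal intercepts
$$g(\lambda)=\psi(\lambda)+\lambda m(\lambda),\qquad\rho(\lambda)=g(\lambda)/m(\lambda).$$
By convexity, $g(\lambda)\le\psi(0)$ and $\rho(\lambda)\le r$. For misaligned programs, these inequalities are strict unless $\lambda=0$ and $\lambda=r$, respectively. In particular, $c^*>0$ exactly when the program is misaligned and $\psi(0)\ne0$.

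**Definition 3.** For an event $E$ of complete executions, let
$$\pi^\lambda(E)=e^{-\Psi_n(\lambda)}\,\mathbb E[We^{-\lambda\tau}1_E],\qquad L^E_\lambda(\xi)=e^{-\Psi_n(\lambda)}\,\mathbb E[W_{>\xi}\,e^{-\lambda\tau}1_E\mid\xi],$$
where $W_{>\xi}$ is the weight collected after $\xi$. We write $L_\lambda$ when $E$ is the sure event.

The posterior is $\pi^0$. By construction, $QL^E_\lambda=L^E_\lambda$ and $L^E_\lambda(\xi_0)=\pi^\lambda(E)$.

**Definition 4.** Let $G=G_{\lambda,\varepsilon}$ be the event that $|\tau_j-jm(\lambda)|\le\varepsilon n$ for all $j\le n$. A configuration is *$(\lambda,\varepsilon)$-compatible* if $L_\lambda^G(\xi)>0$. The *profile* of $\lambda$ is $p_\lambda(t)=\rho(\lambda)\min(t,m(\lambda)n)$.

**Lemma 2.†** *Fix $\lambda$ and $\varepsilon>0$. The following hold uniformly in $\xi$ for large $n$.*

*(a) $\log L_\lambda(\xi)=-\lambda|\xi|-\Psi_{\ell(\xi)}(\lambda)+O(1)=-\lambda|\xi|-\ell(\xi)\psi(\lambda)+o(n)$.*

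*(b) $\pi^\lambda(G_{\lambda,\varepsilon}^c)$ is exponentially small in $n$.*

*(c) If $\xi$ is reached after $t$ steps of $Q$ and is $(\lambda,\varepsilon)$-compatible, then $|\xi|=m(\lambda)\ell(\xi)+O(\varepsilon n)$ and $\log L_\lambda(\xi)=-p_\lambda(t)+O(\varepsilon n)$. The implied constants do not depend on $\varepsilon$.*

## 5 The Particle Filter

We use the bootstrap filter of [1, Algorithm 2]. It starts with $J$ copies of $\xi_0$ and $\hat Z_0=1$. In each step, it runs one round of every particle independently, multiplies $\hat Z_t$ by the average weight, and resamples multinomially.

Let $\hat\gamma_t$ give mass $\hat Z_t/J$ to each particle after the $t$th resampling, and let $\mathcal F_t$ be the history up to then. Let $\sigma$ be the first time that some particle is finished, and $T$ the first time that all are. The output is $\hat Z=\hat Z_T$ together with the particles at time $T$. For the analysis, we let the filter continue after $T$, which leaves $\hat Z_t$ unchanged. If all weights vanish, then $\hat\gamma_t=0$ from that point on. In that case, or if the filter never stops, we set $\hat Z=0$.

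Throughout, we assume $J/\log n\to\infty$ and $\log J=O(n)$.

**Lemma 3.†** *Let $f\ge0$ be bounded on the configurations reachable at time $t+1$. Then*
$$\mathbb E[\hat\gamma_{t+1}(f)\mid\mathcal F_t]=\hat\gamma_t(Qf),\qquad\operatorname{Var}(\hat\gamma_{t+1}(f)\mid\mathcal F_t)\le\frac{2C\hat Z_t}{J}\,\hat\gamma_t(Q(f^2)).$$
*The same holds if $f$ is restricted to the descendants of a particle chosen by time $t$.*

Hence $\hat\gamma_t(L_\lambda^E)$ is a nonnegative martingale. By the maximal inequality, with probability at least $1-1/n$,
$$\sup_t\hat\gamma_t(L^E_\lambda)\le n\,\pi^\lambda(E).\tag{2}$$

**Lemma 4.†** *There are constants $A,B$ such that whp the following hold.*

*(a) $|\log\hat Z_{t+1}-\log\hat Z_t|\le B$ for all $t$.*

*(b) $T\le An$. Moreover, $T\le t+A(k+\log(nJ))$ whenever all particles at time $t$ have level at least $n-k$.*

We take $A$ to be an integer larger than $m(0)$ and $m(r)$.

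The proofs use only that resampling is unbiased and has at most the multinomial conditional variance. All results therefore also hold for residual and stratified resampling, which have both properties [10].

## 6 The Limit of Misaligned SMC

### 6.1 Subexponentially Many Particles

The main difficulty is to show that the population grows at rate $r$. With varying data, the particles can spread over many levels, and most of them may sit where the coming observations are unfavourable. The growth must then come from a few particles elsewhere, to which no law of large numbers applies. The next lemma shows that it does.

**Lemma 5.†** *If $\log J=o(n)$, then $\log\hat Z_\sigma\ge r\sigma-o_P(n)$.*

**Theorem 1.** *Suppose that $J/\log n\to\infty$ and $\log J=o(n)$. Then, in probability,*
$$\tfrac1n\log\hat Z\to r\,m(r),\qquad T/n\to m(r).$$
*Moreover, if $\pi^r(E_n)$ is exponentially small in $n$, then whp no output particle lies in $E_n$.*

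*Proof.* Every particle at time $\sigma$ has $|\xi|=\sigma$. Since $\psi(r)=0$, Lemma 2(a) gives $L_r(\xi)=e^{-r\sigma+o(n)}$. By (2) and Lemma 5,
$$\log\hat Z_\sigma=r\sigma+o_P(n).$$
Each particle therefore contributes $e^{-o_P(n)}$ to $\hat\gamma_\sigma(L_r)$.

Fix $\varepsilon>0$. By (2) and Lemma 2(b), the total contribution of the particles that are not $(r,\varepsilon)$-compatible is whp exponentially small. Hence whp there are none. One particle is finished, so Lemma 2(c) gives $\sigma=m(r)n+O(\varepsilon n)$. It then also shows that every particle has level $n-O(\varepsilon n)$. As $\varepsilon$ is arbitrary, Lemma 4(b) gives $T-\sigma=o_P(n)$. Both limits now follow, using Lemma 4(a).

Every output particle has $\sigma\le\tau\le T$, and so contributes $e^{-o_P(n)}$ to $\hat\gamma_T(L_r)$. Applying (2) to $E_n$ proves the last claim. ∎

Suppose that the program is misaligned and $\psi(0)\ne0$. Then $r\,m(r)=g(r)<\psi(0)$, so $\hat Z/Z$ is exponentially small. Also, every output has $\tau/n$ near $m(r)$. By Lemma 2(b), the posterior concentrates exponentially near the different value $m(0)$.

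The error has an information-theoretic form. By convexity, the mean of $\tau/n$ under $\pi^\lambda$, which is $-\Psi_n'(\lambda)/n$, tends to $m(\lambda)$. Consequently,
$$\psi(0)-r\,m(r)=\lim\tfrac1n\mathrm{KL}(\pi^r\,\|\,\pi^0).$$

### 6.2 Exponentially Many Particles

Define
$$I(\lambda)=r\,m(\lambda)-g(\lambda)=\lim\tfrac1n\mathrm{KL}(\pi^\lambda\,\|\,\pi^r).$$
For a misaligned program with $r<0$, this function increases continuously and strictly from $0$ to $c^*$ on $[r,0]$. The error in Theorem 1 and the cost of removing it are then the two directions of the same divergence.

The next lemma says that the executions typical of $\pi^\lambda$ survive for as long as the total mass does not exceed their profile by a factor close to $J$.

**Lemma 6.†** *Let $\frac1n\log J\to c>c'>0$, and let $S$ be the first time at which $\log\hat Z_t>p_\lambda(t)+c'n$. For any events $E_n$, uniformly in $t\le\min(S,An)$,*
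$$\hat\gamma_t(L_\lambda^{E_n})\ge\pi^\lambda(E_n)-o_P(1),\qquad\log\hat Z_t\ge p_\lambda(t)-o_P(n).$$

**Theorem 2.** *Let $\frac1n\log J\to c\in(0,\infty)$, and define $c^*$ by (1).*

*(a) If $c>c^*$, then $\hat Z/Z\to1$ in probability. For any events $E_n$, the fraction of outputs in $E_n$ is $\pi^0(E_n)+o_P(1)$.*

*(b) If $c<c^*$, then there is $\kappa>0$ such that $\hat Z/Z\le e^{-\kappa n}$ whp.*

*(c) If $c<c^*$ and $\psi(0)<0$, then $\frac1n\log\hat Z\to g(\lambda_c)$ in probability, where $\lambda_c\in(r,0)$ solves $I(\lambda_c)=c$.*

*Proof.* We first record two consequences of (2) and Lemma 2(a). Each holds whp for all $t$. For fixed $\theta$ with $0\le\theta\le r$,
$$\log\hat Z_t\le\theta t+n\psi(\theta)+o(n).\tag{3}$$
For any sign of $r$, using $L_r$ and $L_0$,
$$\hat\gamma_t(|\xi|=t)\le e^{rt+o(n)},\qquad\hat\gamma_t(\text{finished})\le nZ.\tag{4}$$
Note that every unfinished particle at time $t$ has $|\xi|=t$.

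*Part (a).* We claim that whp $\log\hat Z_t\le p_0(t)+c^*n+o(n)$ for all $t$. If $r>0$, use (3) with $\theta=\rho(0)$ for $t\le m(0)n$, and with $\theta=0$ afterwards. If $r\le0$, then $\rho(0)\le r\le0$. Thus $p_0(t)\ge n\psi(0)$, and $rt-p_0(t)$ attains its maximum $c^*n$ at $t=m(0)n$. The claim then follows from (4).

Apply Lemma 6 with $\lambda=0$ and $c'\in(c^*,c)$. Whp $S>An\ge T$, so $\hat Z/Z=\hat\gamma_T(L_0)\ge1-o_P(1)$. Fatou's lemma gives $\mathbb E\hat Z\le Z$, and hence $\hat Z/Z\to1$. Applying Lemma 6 to $E_n$ and to its complement gives the second claim.

*Part (b) for $r>0$.* Choose $\lambda\in(\rho(0),r)$ with $\psi(\lambda)=c$, and let $t_1=\lfloor m(\lambda)n\rfloor$. Since $\lambda<\rho(\lambda)\le r$, we have $\psi(\rho(\lambda))<c$. By (3) with $\theta=\rho(\lambda)$, Lemma 6 applies up to time $t_1$. It gives
$$\log\hat Z_{t_1}\ge ng(\lambda)-o_P(n)=cn+\lambda t_1-o_P(n).$$
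Every particle at time $t_1$ thus has mass at least $e^{\lambda t_1-o_P(n)}$.

Since $t_1\le m(0)n$, a $(0,\varepsilon)$-compatible particle would have $L_0\ge e^{-\rho(0)t_1-O(\varepsilon n)}$. For small $\varepsilon$, it would make $\hat\gamma_{t_1}(L_0)$ exponentially large, contradicting (2). With $G=G_{0,\varepsilon}$, the nonnegative martingale $\hat\gamma_t(L_0^G)$ is therefore whp zero from $t_1$ onwards. Then $\hat Z/Z=\hat\gamma_{An}(L_0^{G^c})\le n\pi^0(G^c)$, which is exponentially small.

*Part (c), upper bound.* For $t\le\sigma$, (4) gives $\log\hat Z_t\le rt+o(n)$. Lemma 6 with $\lambda=r$ then gives $\log\hat Z_t\ge rt-o_P(n)$ for $t\le\min(\sigma,m(r)n)$.

Fix $\lambda\in(\lambda_c,0)$ and let $E=\{\tau\le m(\lambda)n\}$. The exponential Markov inequality yields
$$\pi^r(E)\le e^{-nI(\lambda)+o(n)},\qquad Z\pi^0(E^c)\le e^{ng(\lambda)+o(n)}.$$
If $\sigma\le m(\lambda)n$, a finished particle contributes at least $e^{-cn-o_P(n)}$ to $\hat\gamma_\sigma(L_r^E)$. This contradicts (2), because $I(\lambda)>c$. Whp, all finished particles therefore lie in $E^c$, and by (2) their mass never exceeds $nZ\pi^0(E^c)$. Letting $\lambda\downarrow\lambda_c$ and using (4), we obtain, uniformly in $t$,
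$$\log\hat Z\le ng(\lambda_c)+o_P(n),\qquad\log\hat Z_t\le\max(rt,\,ng(\lambda_c))+o_P(n).\tag{5}$$

*Part (c), lower bound.* Take $\lambda\in(r,\lambda_c)$. Since $\rho(\lambda)\le r<0$, we have $p_\lambda(t)\ge ng(\lambda)$ and $rt-p_\lambda(t)\le nI(\lambda)$. By (5),
$$\log\hat Z_t-p_\lambda(t)\le n\max\big(I(\lambda),\,g(\lambda_c)-g(\lambda)\big)+o_P(n).$$
The maximum is below $c$ when $\lambda$ is close to $\lambda_c$. Lemma 6 then gives $\log\hat Z\ge ng(\lambda)-o_P(n)$, and we let $\lambda\uparrow\lambda_c$. Since $g(\lambda_c)<\psi(0)$, this also proves (b) for $r<0$. ∎

## 7 Rescaling and Alignment

Insert `weight(exp(-a))` just before the closing resample of each iteration. This leaves the posterior unchanged and multiplies $Z$ by $e^{-an}$. Changing the units of a continuous observation has exactly this effect.

The function $\psi$ becomes $\psi-a$, whose root is $r(a)=\psi^{-1}(a)$. The tilt in Theorem 1 therefore depends on the units of measurement. The true log evidence $\psi(0)$ is the unique zero of $a\mapsto r(a)$.

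**Corollary 1.** *Let $J$ be as in Theorem 1, and let $\hat Z^{(a)}$ be the output for the rescaled program. Then, in probability,*
$$a+\tfrac1n\log\hat Z^{(a)}\to N(a):=a-\frac{r(a)}{r'(a)}.$$
*The iterates of $N$ converge to $\psi(0)$ from every starting point. For $a$ in any bounded set, there is a constant $C'$ with $0\le\psi(0)-N(a)\le C'(\psi(0)-a)^2$.*

*Proof.* The rescaled program satisfies Conditions 1 to 3. Theorem 1 gives the limit $a+r(a)m(r(a))$, and $r'(a)=-1/m(r(a))$. Next,
$$\psi(0)-N(a)=\int_0^{r(a)}\big(m(\lambda)-m(r(a))\big)\,d\lambda.$$
The bounds follow because $m$ is nonincreasing and locally Lipschitz, and $|r(a)|\le|\psi(0)-a|$. Finally, $a<N(a)\le\psi(0)$ when $a<\psi(0)$. After the first step, the iterates thus increase to the unique fixed point. ∎

We can now run SMC repeatedly, using each corrected estimate, rounded to a multiple of $\varepsilon$, as the next $a$. Whp only finitely many values of $a$ can occur, so the corollary applies to every run. In the limit $n\to\infty$, $O(\log\log(1/\varepsilon))$ runs determine $\psi(0)$ to within $O(\varepsilon)$.

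For comparison, the threshold drops from exponential to at most linear in two cases. The first is classical [6].

**Lemma 7.†** *If $J/n\to\infty$, then $\hat Z/Z\to1$ in probability when either (a) all resamples inside `body` are deleted, or (b) the data are constant and $\psi(0)=0$.*

## 8 Related Work

Correctness of SMC for a fixed program is treated by Lundén et al. [1], Ścibior et al. [4], and Boreale and Collodi [5]. Our results are consistent with theirs, since we let the program grow with $J$. Resampling after every transition, as in [5], synchronizes particles in rounds but not in data. It is misaligned in our sense when an iteration takes a random number of transitions.

The closest work is that of Lundén et al. on automatic alignment [2,3]. They identify the problem, show on small programs how good executions get discarded, and measure the damage experimentally. We are not aware of an earlier description of the limit or of the particle threshold. Stern et al. [14] observed a related bias in beam search for parsing.

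Long-horizon theory for particle filters under mixing includes Cérou et al. [6] and, for ergodic data, Whiteley and Lee [7]. There, each step consumes one observation. Golowich et al. [8] recently gave sufficient conditions for accurate SMC sampling in terms of $\chi^2$-divergence and coverage. Lemma 6 is a truncated second-moment argument of the same general kind, as is the importance sampling threshold of Chatterjee and Diaconis [9]. Theorem 2(a) follows this established approach. The matching lower bound and the limits below the threshold do not follow from such sufficient conditions.

The equation $\psi(r)=0$ is an Euler–Lotka equation, with weights as offspring numbers and rounds as time. The corresponding tilt of ancestral lineages is classical for freely branching populations [11]; see [12,13] for dependent lifetimes. Our population has a fixed size, faces data that vary with its level, and stops at a prescribed level.

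The iteration in Corollary 1 parallels Dinkelbach's method for ratio optimization [15]. In the appendix, the count of record times is the idea of Pliss's lemma [16], and the variance comparison follows the martingale approach of Sethuraman and Varadhan [17].

## 9 Conclusions

For long programs, `resample` acquires a meaning. With subexponentially many particles, SMC tilts the posterior by the factor per resample that makes the evidence neutral. We have determined this tilt, the resulting error, and the number of particles needed to remove it.

The results are asymptotic in $n$, and cover neither systematic resampling nor static latent parameters. We also leave open the exact limit for $0<c<c^*$ when $\psi(0)>0$, and the subexponential threshold for varying data when $\psi(0)=0$.

## A Proofs

### A.1 The Tilted Measures

**Proof of Lemma 1.** We have $W'\le C^{K'}$, and Cauchy–Schwarz gives $(\mathbb EW')^2\le\mathbb E[W'e^{-\lambda K'}]\,\mathbb E[W'e^{\lambda K'}]$. Condition 1 therefore implies
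$$\log\mathbb E[W'e^{-\lambda K'}]=O(1),\tag{6}$$
locally uniformly in $\lambda$. By Condition 2, changing the initial state changes $\Psi_{i,j}$ by at most $\log C$. Hence
$$|\Psi_{i,k}-\Psi_{i,j}-\Psi_{j,k}|\le\log C.\tag{7}$$
The array $\Psi_{i,j}+\log C$ is thus subadditive, stationary, ergodic, and $O(j-i)$. For such an array, Kingman's theorem [18] gives an almost sure, finite, deterministic limit of $\Psi_n/n$. This holds for all rational $\lambda$ simultaneously, and convexity extends it to all $\lambda$.

We next estimate $\Psi_n''(\lambda)$, the variance of $\tau$ under $\pi^\lambda$. Under this measure, $\zeta_i=(K_i,X_i)$ is a Markov chain. Its kernel $P_i(x,\cdot)$ is proportional to $q_{y_i}(x,dk\,dx')e^{-\lambda k}H_i(x')$, where $H_i$ is the expected tilted weight of the remaining iterations. The function $H_i$ varies by at most a factor $C$.

We have $P_i(x,\cdot)\ge C^{-2}P_i(\tilde x,\cdot)$ for all $x,\tilde x$. Put $\theta=1-C^{-2}$. Then $P_i=(1-\theta)\operatorname{Law}(\zeta_i)+\theta P_i'$, where $P_i'$ is a Markov kernel carrying the law of $\zeta_{i-1}$ to that of $\zeta_i$. Thus $P_i$ contracts centred $L^2$ functions by the factor $\theta$.

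Let $\bar K_i$ be the centred $K_i$, and let $u_i=\mathbb E_{\pi^\lambda}[\sum_{j\ge i}\bar K_j\mid\zeta_i]$, with $u_{n+1}=0$. Then
$$\bar K_i=u_i-P_{i+1}u_{i+1},\qquad\sum_i\bar K_i=\sum_i(u_i-P_iu_i).$$
The last summands are orthogonal, with squared norms $\|u_i\|^2-\|P_iu_i\|^2$. By the contraction property, both $\operatorname{Var}\tau$ and $\sum_i\operatorname{Var}K_i$ are within constant factors of $\sum_i\|u_i\|^2$.

The law of $K_i$ is within a factor $C^3$ of the probability measure proportional to $q_{y_i}(x_0,\{k\}\times\mathbb X)e^{-\lambda k}$. Let $\nu(y_i,\lambda)$ be the variance of that measure. We conclude that
$$\Psi_n''(\lambda)\asymp\sum_{i\le n}\nu(y_i,\lambda).$$
By (6), $\nu$ is bounded, locally uniformly in $\lambda$. Hence $\psi$ is differentiable, $\psi'$ is locally Lipschitz, and $\Psi_n'/n\to\psi'$. Since $\tau\ge n$, we have $m\ge1$.

If the program is misaligned, apply the ergodic theorem to $\int_{\lambda_1}^{\lambda_2}\nu(y_i,\lambda)\,d\lambda$. This gives $\psi'(\lambda_2)>\psi'(\lambda_1)$ for $\lambda_1<\lambda_2$. If it is aligned, then $\nu=0$. ∎

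**Proof of Lemma 2.** For (a), the finished case is immediate. Otherwise, split the future at the end of the current iteration and use (6) and (7). The second equality holds because $\max_{j\le n}|\Psi_j-j\psi|=o(n)$.

For (b), the same splitting gives, uniformly in $j\le n$,
$$\log\mathbb E_{\pi^\lambda}e^{-\theta\tau_j}=\Psi_j(\lambda+\theta)-\Psi_j(\lambda)+O(1)=j\big(\psi(\lambda+\theta)-\psi(\lambda)\big)+o(n).$$
Choose small $\theta$ of each sign with $|\psi(\lambda+\theta)-\psi(\lambda)+\theta m(\lambda)|\le\varepsilon|\theta|/2$. Markov's inequality and a union bound over $j$ finish the proof.

For (c), a compatible $\xi$ extends to an execution in $G$. Since $\tau_\ell\le|\xi|<\tau_{\ell+1}$, or $|\xi|=\tau$ if $\xi$ is finished, the first estimate holds. Also, $|\xi|=\min(t,\tau)=\min(t,m(\lambda)n)+O(\varepsilon n)$. Substitute both estimates into (a). ∎

### A.2 The Particle Filter

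**Proof of Lemma 3.** Before resampling, the estimate is $\frac{\hat Z_t}J\sum_jw^jf(\xi^j)$. Its terms are conditionally independent, and $w^j\le C$. It therefore has mean $\hat\gamma_t(Qf)$ and variance at most $\frac{C\hat Z_t}J\hat\gamma_t(Q(f^2))$.

Resampling preserves the mean and adds conditional variance at most $\frac{\hat Z_{t+1}}J\cdot\frac{\hat Z_t}J\sum_jw^jf(\xi^j)^2$. Since $\hat Z_{t+1}\le C\hat Z_t$, the expectation of this term obeys the same bound. For descendants, add an inherited mark to the configurations. ∎

**Proof of Lemma 4.** Conditioning on the next round gives $1/C\le\mathbb EW'\le C_{\log C}\,Q1$. Thus $Q1\ge q_0$ for a constant $q_0\in(0,1]$. Set $e^B=\max(C,2/q_0)$. By Hoeffding's inequality, the average weight in a step is below $q_0/2$ with probability at most $e^{-Jq_0^2/(2C^2)}$. So (a) holds whp for $t\le n^2$.

Suppose that all levels at time $t$ are at least $n-k$. The unfinished mass at time $t+s$ has conditional mean at most $\hat Z_te^{Bs}e^{-as}C_a^k$. Under (a), one particle at that time has mass at least $\hat Z_te^{-Bs}/J$. Take $a=2B+1$. The probability that (a) holds and an unfinished particle remains is then at most $JC_a^ke^{-s}$.

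This is at most $n^{-3}$ for $s=\lceil k\log C_a+\log J+3\log n\rceil$. A union bound over $t\le n^2/2$, with the least admissible $k$ at each time, proves (b). The bound $T=O(n)$ is the case $t=0$. After $T$, the mass is constant, so (a) holds for all $t$. ∎

**Proof of Lemma 6.** Fix a small $\varepsilon>0$, let $f=L_\lambda^{E_n\cap G}$, and let $M_t=\hat\gamma_t(f)$. This is a martingale with $M_0=\pi^\lambda(E_n)-o(1)$. By Lemma 2(c), $f\le e^{-p_\lambda(t)+O(\varepsilon n)}$ at time $t$. For $t<S$, Lemma 3 gives
$$\operatorname{Var}(M_{t+1}\mid\mathcal F_t)\le\frac{2C\hat Z_t}J\,e^{-p_\lambda(t+1)+O(\varepsilon n)}M_t\le e^{-(c-c')n/2}M_t.$$
By Doob's inequality, $M_t=M_0+o_P(1)$ uniformly in $t\le\min(S,An)$. This proves the first claim. When $E_n$ is the sure event, it also gives $\hat Z_t\ge M_te^{p_\lambda(t)-O(\varepsilon n)}$ with $M_t=1-o_P(1)$. Let $\varepsilon\to0$. ∎

**Proof of Lemma 7.** In both cases, $L_0$ varies by a bounded factor over the configurations reachable at any one time. In (a), they all have the same level. In (b), (7) and Fekete's lemma give $|\Psi_j(0)|\le\log C$, and Lemma 2(a) applies.

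In both cases, round weights also have means bounded below and second moments bounded above. The decomposition in the proof of Lemma 3 then gives $\operatorname{Var}(M_{t+1}\mid\mathcal F_t)\le C'M_t^2/J$ for $M_t=\hat\gamma_t(L_0)$. Hence $\mathbb EM_{An}^2\le(1+C'/J)^{An}\to1$. Finally, $M_{An}=\hat Z/Z$ whp. ∎

### A.3 The Growth of the Population

**Proof of Lemma 5.** Fix a rational $\varepsilon\in(0,1)$, and put
$$V_t=\log\hat Z_t-(r-2\varepsilon)t,\qquad\Lambda=\lceil2\varepsilon^{-1}\log J\rceil,\qquad B'=B+|r|+2.$$
Then $\Lambda\to\infty$ and $\Lambda=o(n)$. On the event of Lemma 4, $V$ has steps of size at most $B'$.

We show that $V$ cannot fall far. If it did, there would be many times at which one particle has a fair chance of founding a family larger than the whole population.

*Step 1: there is usually a well-placed particle.* Call level $i$ *good* if $|\Psi_{i,j}(r)|\le D+\varepsilon(j-i)$ for all $j\ge i$, and *bad* otherwise. Since $\Psi_j(r)/j\to0$ almost surely, the ergodic theorem shows that the bad levels have a density $\beta(D)$, with $\beta(D)\to0$ as the integer $D\to\infty$.

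Call a time $t<\sigma$ *open* if some particle is at a good level, and *closed* otherwise. We claim that, for large $D$, whp at most $\varepsilon^2n$ times are closed.

If there are more, every particle at time $\sigma$ has started more than $\varepsilon^2n$ rounds from bad levels. By Condition 1, the expected mass of such configurations at a time $t\le An$ is at most
$$e^{BAn-a\varepsilon^2n}\,C_a^{(\beta(D)+o(1))n}.$$
On the event of Lemma 4, one particle has mass at least $e^{-BAn}/J$. Choose $a$ with $a\varepsilon^2\ge2BA+2$, and then $D$ with $\beta(D)\log C_a<1$. Markov's inequality and a union bound over $t$ prove the claim.

*Step 2: trials.* Call $u$ a *ceiling* if $u+\Lambda\le\sigma$ and $V_t\le V_u+1$ for $u\le t\le u+\Lambda$. We claim that there are integers $k,s$, independent of $n$, with the following property for large $n$. If $u_1,\dots,u_k$ are stopping times that are open when finite, and $u_{i+1}\ge u_i+s$, then
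$$\mathbb P(\text{all }u_i\text{ are finite and are ceilings})\le\varepsilon^2.\tag{8}$$

At an open stopping time $u$, mark the first particle $\xi$ at a good level. A descendant $\xi'$ at time $u+h\le\sigma$ has advanced by at most $h$ levels. By Lemma 2(a) and (7),
$$L_r(\xi')/L_r(\xi)\le\Gamma e^{(\varepsilon-r)h},\tag{9}$$
where $\Gamma$ does not depend on $n$. Define
$$M_h=\frac{J}{\hat Z_uL_r(\xi)}\,\hat\gamma_{u+h}\big(L_r1_{\text{descendants of }\xi}\big),$$
stopped when $u+h=\sigma$ or $V_{u+h}>V_u+1$. This is a nonnegative martingale with $M_0=1$.

Before it stops, $\hat Z_{u+h}/\hat Z_u\le e^{1+(r-2\varepsilon)h}$. By Lemma 3 and (9), its increment from $h$ to $h+1$ has conditional variance at most a constant times $e^{-\varepsilon h}M_h$. So there is $\Gamma'\ge1$, independent of $n$, such that for all $s\le\Lambda$,
$$\mathbb E[M_s^2\mid\mathcal F_u]\le\Gamma',\qquad\mathbb E[(M_\Lambda-M_s)^2\mid\mathcal F_u]\le\Gamma'e^{-\varepsilon s}.$$

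Say that the trial at $u$ *succeeds* if $M_s\ge1/2$. This is decided by time $u+s$. By the Paley–Zygmund inequality, it has conditional probability at least $p=1/(4\Gamma')$.

If $u$ is a ceiling, then (9) gives $M_\Lambda\le e\Gamma Je^{-\varepsilon\Lambda}\le e\Gamma/J\le1/4$ for large $n$. By Chebyshev's inequality, the probability that the trial succeeds and $u$ is a ceiling is at most $16\Gamma'e^{-\varepsilon s}$. The probability in (8) is therefore at most $(1-p)^k+16k\Gamma'e^{-\varepsilon s}$. Choosing first $k$ and then $s$ proves (8).

*Step 3: the total mass is predictable over short windows.* Fix an integer $R$ with $\varepsilon R\ge2B'ks$. For a multiple $a$ of $R$ with $\hat Z_a>0$, define the $\mathcal F_a$-measurable forecast
$$v_t=\log\hat\gamma_a(Q^{t-a}1)-(r-2\varepsilon)t,\qquad a\le t\le a+R.$$
Since $q_0\le Q1\le C$, its steps have size at most $B'$.

Given $\mathcal F_a$, the mean of $\hat Z_t$ is $\hat\gamma_a(Q^{t-a}1)\ge q_0^R\hat Z_a$. Summing Lemma 3 over the martingale $h\mapsto\hat\gamma_h(Q^{t-h}1)$ bounds its variance by $O(\hat Z_a^2/J)$, with a constant depending on $R$. Hence, with probability $1-O(1/J)$, the forecast is *accurate*, meaning that $|V_t-v_t|\le1/2$ throughout the window.

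Let $v^*$ be the maximum of the forecast over the window, and define the $\mathcal F_a$-measurable set
$$U=\{u\in[a,a+R):\ v_u\ge v^*-\varepsilon R,\ \text{ and }v_u\ge v_t\text{ for all }t\in[u,a+R]\}.$$
Let $u_1$ be the first open time in $U$, and let $u_{i+1}$ be the first open time in $U$ that is at least $u_i+s$. These stopping times satisfy (8).

*Step 4: few windows fall.* On the event of Lemma 4, let $\bar V_t=\max_{t\le h\le\sigma}V_h$. This is nonincreasing and drops by at most $B'$ per step. Say that the window at $a$ *falls* if that event holds, $a+R+\Lambda\le\sigma$, and $\bar V_{a+R}<\bar V_a-\varepsilon R-1$.

Consider a falling window with an accurate forecast. The maximum $\bar V_a$ is attained inside the window, so $\bar V_a\le v^*+1/2$. Hence
$$\bar V_{a+R}<v^*-\varepsilon R-\tfrac12,\qquad v_{a+R}<v^*-\varepsilon R.\tag{10}$$

Every $u\in U$ is then a ceiling. For $u\le t\le a+R$, we have $V_t\le v_u+1/2\le V_u+1$. For later $t\le\sigma$, (10) gives $V_t<v_u-1/2\le V_u$.

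The set $U$ is also large. For each $z\in[v^*-\varepsilon R,v^*]$, consider the last time $u$ in the window with $v_u\ge z$. By (10), it lies in $U$ and satisfies $v_u<z+B'$. The intervals $(v_u-B',v_u]$ with $u\in U$ therefore cover an interval of length $\varepsilon R$, and so $|U|\ge\varepsilon R/B'$.

Call a window *crowded* if $[a,a+R)$ contains more than $\varepsilon R/(2B')$ closed times. If our window is not crowded, then $U$ contains at least $ks$ open times. In that case, $u_1,\dots,u_k$ are all finite and are ceilings. By (8) and Step 3, any given window is thus falling and not crowded with probability at most $\varepsilon^2+o(1)$.

By Markov's inequality, there are at most $\varepsilon n/R$ such windows, except with probability $A\varepsilon+o(1)$. By Step 1, there are whp at most $2B'\varepsilon n/R$ crowded windows. We now sum the drops of $\bar V$ over the non-falling windows, the falling windows, and the last $R+\Lambda$ steps. Using $\varepsilon R\ge1$ and $V_0=0$, we get
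$$-V_\sigma\le\bar V_0-\bar V_\sigma\le2A\varepsilon n+B'(2B'+1)\varepsilon n+B'(R+\Lambda).$$
Since $\sigma\le An$, it follows that
$$\log\hat Z_\sigma\ge r\sigma-\big(4A+B'(2B'+1)\big)\varepsilon n-o(n)$$
with probability at least $1-A\varepsilon-o(1)$. The constants $A$ and $B'$ do not depend on $\varepsilon$, so letting $\varepsilon\to0$ proves the lemma. ∎
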